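# How Much Gain Does Attention Need to Cover the Spectrum of a Weighted Graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bastos et al. (2022) showed that, on every graph, a single attention map can match a frequency response only if the response equals 1 at frequency zero and never exceeds 1 in magnitude. Several heads with signed value weights escape this obstruction. The price is their *gain*, the total magnitude of those weights. We determine, up to constant factors, how much of the limitation survives.

Consider the combinatorial Laplacian of any connected weighted graph with $n$ nodes and at most $\Delta\ge3$ neighbors per node. We prove that some response meeting both conditions needs gain $\Omega(1+\log(\log n/\log\Delta))$, and that any shortfall appears as output error at some node. We then construct weighted graphs with $n$ distinct frequencies on which this order of gain suffices for all such responses, given unrestricted queries and keys. The best bound valid for all connected weighted graphs of maximum degree three is therefore of order $\log\log n$. For maximum degree two it is of order $\log n$. The lower bound comes from a theorem on random walks: some node always has that many nearly disjoint personalized PageRank vectors.

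## 1 Introduction

Transformers are widely applied to graphs, and one test of their expressive power is whether they reproduce the filters of spectral graph neural networks. Bastos et al. (2022) made this test precise by comparing an attention map with the convolution support $f(L)$ of a frequency response $f$. An attention map is row-stochastic, so equality forces $f(0)=1$ and $|f|\le1$ on the spectrum (their Theorem 4.1). This limitation holds on every graph with nonnegative weights. It motivates their FeTA architecture, which adds a graph-specific filtering module to the transformer.

**Motivation:** Their theorem concerns one map, whereas a layer adds several maps with signed weights. Two heads can express any filter if those weights are large enough (Lemma 3.1). The natural strengthening is thus a lower bound on the weights. On a long cycle such bounds follow from classical Fourier analysis, because the modes are spread over all nodes. A bound for every graph must also handle graphs whose modes are localized. We ask: *how strong a spectral limitation of attention can hold on every graph at once?*

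**Contributions:** We answer this question for the combinatorial Laplacians of connected weighted graphs, at every size $n$ and degree bound $\Delta$.

- On every such graph, some response with values in $[0,1]$ and $f(0)=1$ needs gain $\Omega(1+\log(\log n/\log\Delta))$. For $\Delta=2$ the bound is $\Omega(\log n)$. The response depends on the graph. The bound allows any number of heads, any width and any position encoding.
- Both rates are attained by weighted graphs with simple spectrum, when queries and keys are unrestricted. In particular, bounded gain is possible exactly when $\Delta\ge n^{\Omega(1)}$.
- As the main tool, we prove that every connected weighted graph of bounded degree has a node with $\Omega(\log\log n)$ nearly disjoint personalized PageRank vectors.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the main theorems, Section 5 builds the extremal graphs, and Section 6 lists open questions. The remaining proofs are in the appendix.

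## 2 Related Work

**Transformers in the Spectral Domain:** Wang et al. (2022) analyze self-attention as a low-pass operation, and Dovonon et al. (2024) show that this behavior depends on the value weights. Specformer (Bo et al., 2023), like FeTA, supplies an explicit spectral module. Duvvuri et al. (2026) count the heads needed for banks of polynomial filters in attention without softmax. The responses realized by one nonnegative matrix in a fixed eigenbasis are studied by Soules (1983) and by Johnson and Paparella (2015). We know of no earlier bound on gain that grows with $n$ and holds for all connected weighted graphs of bounded degree.

**Filters and Random Walks:** Kalton and Weis (2001) relate a bounded functional calculus to unconditional expansions. Building on Lindenstrauss and Pełczyński (1968), they show that such a calculus is very restrictive on $L_1$ and $C(K)$. Our use of alternating sums of resolvents follows this viewpoint. The task here is to find the sharp finite rate, uniformly in the edge weights.

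The closest result on walks is due to Norris, Peres and Zhai (2014). They prove $\sum_y\sup_t p^t(x,y)=O(\log n)$ for simple random walk on any graph, and show that the cycle attains this order. That limits how many nearly disjoint distributions a walk can pass through. We bound the corresponding number for PageRank from below on every graph. Our clocks are a form of the classical random time change of a reversible chain.

## 3 Preliminaries and Problem Definition

**Graph Filters:** Let $G$ be a connected undirected graph on a set $V$ of $n\ge3$ nodes, with arbitrary positive edge weights $w_{xy}$. Each node has at most $\Delta$ neighbors, where $2\le\Delta\le n-1$. The combinatorial Laplacian $L$ is the symmetric matrix with
$$v^TLv=\sum_{\{x,y\}}w_{xy}(v_x-v_y)^2.$$
This is the Laplacian that Bastos et al. use to prove their Theorem 4.1. If $L=U\Lambda U^T$, the support of a response $f$ is $f(L)=Uf(\Lambda)U^T$. We call $f$ *admissible* if $f(0)=1$ and $|f|\le1$ on the spectrum. We write $\|C\|_\infty=\max_x\sum_y|C_{xy}|$.

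**Multi-Head Attention:** From one input channel to one output channel, an attention layer acts as $\sum_hc_hC_h$. The $C_h$ are row-stochastic, and the real numbers $c_h$ come from the value and output matrices. A residual connection is a head with $C_h=I$. The *gain* of the layer is $\sum_h|c_h|$, so a single attention map has gain 1. The following elementary lemma identifies the gain that a filter needs.

**Lemma 3.1.** *Let $f$ be any response.*

*(a) Suppose that a map $\mathcal N$ satisfies $\|\mathcal N(v)\|_\infty\le B$ for all $v\in\{\pm1\}^n$. Then for some such $v$,*
$$\|\mathcal N(v)-f(L)v\|_\infty\ge\|f(L)\|_\infty-B.$$

*(b) For every $B>\|f(L)\|_\infty$, two softmax heads with unrestricted queries and keys express $f(L)$ exactly with gain $B$.*

Part (a) covers any layer of gain $B$, even when its attention maps depend on the signal. It also covers a stack of layers whose gains have product at most $B$.

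**Problem Definition:** Put
$$\Gamma(G)=\max_{f\text{ admissible}}\|f(L)\|_\infty,\qquad \Gamma^*(n,\Delta)=\inf_G\Gamma(G),$$
where the infimum runs over the graphs above. Thus $\Gamma^*(n,\Delta)$ is the best lower bound on gain that holds for all of them. Our aim is to determine it.

The Frobenius bounds in Theorem 4.2 of Bastos et al. do not help here. Their lower bound vanishes for admissible $f$. Their upper bound $\max|f-1|$ on the distance to stochastic matrices overlooks nonnegativity and fails in general. For example, on the unit cycle take $f(0)=1$ and $f(\lambda)=\lambda/4$ otherwise. Then $2n$ entries of $f(L)$ equal $1/n-1/4$, so the distance is $\Omega(\sqrt n)$, although $\max|f-1|\le1$.

## 4 Theoretical Foundations

Define
$$\phi(n,\Delta)=\begin{cases}\log n,&\Delta=2,\\[2pt] 1+\log\dfrac{\log n}{\log\Delta},&\Delta\ge3.\end{cases}$$

**Theorem 4.1.** *There are absolute constants $c_1,c_2>0$ such that, for all $2\le\Delta\le n-1$,*
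$$c_1\,\phi(n,\Delta)\le\Gamma^*(n,\Delta)\le c_2\,\phi(n,\Delta).$$
*The upper bound is achieved by a weighted graph whose Laplacian has $n$ distinct eigenvalues.*

Distinct eigenvalues mean that all $n-1$ nonzero frequencies can be controlled independently. The theorem can also be read as a count of heads. If every $|c_h|\le1$, then $\Theta(\phi)$ heads are necessary and sufficient on the best graph, since the two heads of Lemma 3.1 can be split into copies.

The lower bound follows from a statement about random walks. Let $M$ be any diagonal matrix with diagonal entries in $[1,\Delta]$, and set
$$\mathcal L=M^{-1}L,\qquad R_s=s(sI+\mathcal L)^{-1}\quad(s>0).$$
The main case is $M=I$. The matrix $R_s$ is positive and stochastic, so it is an attention map. Its row $x$ is the personalized PageRank vector of $x$ at restart rate $s$. Write $R_s(x,A)=\sum_{y\in A}R_s(x,y)$.

**Theorem 4.2.** *For every $\varepsilon\in(0,1/100]$ there is $c_\varepsilon>0$ with the following property. For every $G$ and $M$ as above, there are an integer $k\ge c_\varepsilon\phi(n,\Delta)$, a node $x$, rates $s_1,\dots,s_k>0$ and disjoint sets $A_1,\dots,A_k$ such that*
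$$R_{s_j}(x,A_j)\ge1-4\varepsilon\qquad(1\le j\le k).$$

**Corollary 4.3.** *In this setting, for every odd $\ell\le k$ there is a rational response $f:[0,\infty)\to[0,1]$ with $f(0)=1$ such that $f(\mathcal L)$ is an alternating sum of $\ell$ attention maps and*
$$\|f(\mathcal L)\|_\infty\ge(1-8\varepsilon)\ell.$$

The difficulty in Theorem 4.2 is to find one node that works at all scales. An arbitrary node will not do: from a leaf attached by a very weak edge, the walk waits and then becomes uniform almost at once. For each scale, we build a clock that ticks as the walk explores sets of the corresponding size. Reversibility shows that, from most nodes, the time taken by these ticks is predictable. We discard the other nodes one scale at a time, and a spectral radius certifies that some node survives.

**Normalized Laplacian:** If $G$ is unweighted, take $M$ to be its degree matrix. The normalized Laplacian is then $M^{1/2}\mathcal LM^{-1/2}$. This conjugation changes each entry of a support by a factor of at most $\sqrt\Delta$. The lower bound on gain therefore holds for it as well, divided by $\sqrt\Delta$.

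**A Single Head:** Suppose that stochastic matrices express a cube of responses of side $\sigma$, with one coordinate for each distinct nonzero eigenvalue. Let $f$ be admissible, and move from the center of the cube by $\pm\sigma f/2$. The two supports differ by $\sigma(f(L)-\mathbf 1\mathbf 1^T/n)$, so $\sigma(\Gamma(G)-1)\le2$. On graphs of bounded degree, only cubes of side $O(1/\log\log n)$ can thus be realized, while the necessary conditions of Bastos et al. describe a cube of side 2.

## 5 Graphs on Which Small Gain Suffices

### 5.1 Construction Motivation

Joining two clusters by a weak edge adds a constant to the gain, and repeated doubling gives $O(\log n)$. To do better we must join many clusters at once. Joining them symmetrically creates nearly equal frequencies, whose eigenvectors we cannot control. We therefore need a dense connector with distinct frequencies and a well-localized Fourier basis.

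### 5.2 Preliminaries for the Construction

Let $G$ have simple spectrum and orthonormal eigenvectors $u_1\propto\mathbf 1,u_2,u_3,\dots$. Define
$$\gamma_x(G)=\sum_{k\ge2}|u_k(x)|\,\|u_k\|_1,\qquad\gamma(G)=\max_x\gamma_x(G).$$
By the triangle inequality, $\Gamma(G)\le1+\gamma(G)$.

**Lemma 5.1 (Connector).** *For every power of two $b\ge2$, there is a weighted complete graph $H_b$ on $b$ nodes with simple spectrum and $\gamma(H_b)\le192$.*

**Lemma 5.2 (Gluing).** *Let $G_1,\dots,G_b$ be connected graphs with simple spectra on disjoint node sets $V_1,\dots,V_b$, where single nodes are allowed. Let $L'$ be the Laplacian of some weighted edges between these sets. Let $\Pi$ be the orthogonal projection onto the vectors constant on each $V_i$. Suppose that $\Pi L'\Pi$ has simple spectrum on the range of $\Pi$, with orthonormal eigenvectors $z_1\propto\mathbf 1,z_2,\dots,z_b$.*

*Then, for any $\eta>0$, the $G_i$ and $L'$ can be rescaled so that their union $G$ is connected, has simple spectrum, and satisfies*
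$$\gamma_x(G)\le\gamma_x(G_i)+\sum_{k\ge2}|z_k(x)|\,\|z_k\|_1+\eta\qquad(x\in V_i).$$

### 5.3 The Construction

Call a node *free* if it has fewer than $\Delta$ neighbors. The upper bound in Theorem 4.1 takes three steps.

**1. Adding a Path:** Attach a leaf to a free node of an $m$-node graph. Lemma 5.2 applies with the classical Helmert vector $z_2=(1,\dots,1,-m)/\sqrt{m(m+1)}$. This vector contributes $2/(m+1)$ at each old node and at most 2 at the leaf. The leaf is free, so we can repeat with $\eta=1/n$ until there are $n$ nodes. The resulting graph satisfies
$$\gamma_{\rm new}\le\max\{\gamma_{\rm old},2\}+2\ln(n/m)+1.\tag{1}$$
Starting from one node gives a path with $\gamma=O(\log n)$. This settles $\Delta=2$, and also $n<16$. From now on assume $\Delta\ge3$ and $n\ge16$.

**2. Joining Many Copies:** Suppose that a graph has $m$ nodes, of which $p$ are free. Let $b$ be a power of two with $2\le b\le p/2$. Take $b$ copies of the graph. Join each pair of copies by one edge with the corresponding weight of $H_b$, using each free node at most once.

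On the range of $\Pi$, the matrix $\Pi L'\Pi$ acts as the Laplacian of $H_b$ divided by $m$. Its eigenvectors take the values $u_k(i)/\sqrt m$ on copy $i$, where the $u_k$ are the eigenvectors of $H_b$. The sum in Lemma 5.2 thus equals $\gamma_i(H_b)$, and $\gamma$ grows by at most 193. The new graph has $bm$ nodes, of which at least $bp/2$ are free.

**3. Iterating:** If $\Delta<16$, start from the 16-node path of Step 1. Otherwise start from $H_b$, where $b$ is the largest power of two not exceeding $\Delta$. In both cases $m\le n$, $\gamma\le192$ and $p\ge\max\{16,\sqrt\Delta\}$.

While $2m\le n$, apply Step 2 with the largest power of two $b\le\min\{p/2,n/m\}$. If the minimum is $n/m$, this round is the last. Otherwise $b>p/4$, and the number of free nodes becomes at least $p^2/8\ge p^{5/4}$. Since $p\le n$ throughout, there are at most
$$1+\log_{5/4}\frac{2\log n}{\log\Delta}$$
rounds. We end with $n/2<m\le n$ and finish with Step 1, at constant cost by (1). The final graph has simple spectrum and $\gamma=O(\phi(n,\Delta))$. ∎

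**Limitations:** The lower bound concerns the worst node and a graph-specific response, and its constant is very small. The construction uses edge weights on widely separated scales, so it does not show tightness among unweighted graphs. Lemma 3.1(b) allows head dimension $n$ and says nothing about learning.

## 6 Future Directions and Conclusion

A spectral limitation of attention persists on every large connected weighted graph of bounded degree, for any number of heads with bounded total gain. Its exact worst-node order over this class is $\log\log n$ once degree three is allowed. When the degree may be polynomial in $n$, no bound valid for all graphs can exceed a constant.

**What's Next?**

1. Is $\log\log n$ also attainable by unweighted graphs of bounded degree?
2. Our construction contains large complete minors. Do weighted trees or planar graphs of bounded degree need gain $\Omega(\log n)$?
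3. What is the largest cube of responses that a single head expresses on some graph with simple spectrum?

## A Appendix

### A.1 The Gain of a Filter

**Proof of Lemma 3.1.** Let $C=f(L)$. For (a), let $v$ be the sign pattern of a row of $C$ with the largest absolute sum.

For (b), write $C=C^+-C^-$ with entrywise positive and negative parts. In both parts, add $(B-\sum_y|C_{xy}|)/(2n)>0$ to every entry of row $x$. The resulting matrices are positive and still differ by $C$. Since $C\mathbf 1=f(0)\mathbf 1$, their row sums are $(B\pm f(0))/2$. They are therefore multiples of positive stochastic matrices, with total gain $B$. Finally, a positive stochastic matrix is the row-wise softmax of its entrywise logarithm. ∎

### A.2 The Lower Bound

Fix $\varepsilon\in(0,1/100]$. Let $X_t$ be the continuous-time walk that jumps from $x$ to $y$ at rate $w_{xy}/M_{xx}$, and let $\tau_S=\inf\{t\ge0:X_t\notin S\}$. If $e_s$ is an independent exponential time of rate $s$, then $R_s(x,y)=\mathbb P_x(X_{e_s}=y)$.

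A *clock* is a nonzero function $\kappa:V\to[0,\infty)$. Given the walk, its *ticks* $\zeta_1<\zeta_2<\cdots$ form a Poisson process of intensity $\kappa(X_t)\,dt$. Almost surely there are infinitely many ticks, and none coincides with a jump. Put $\zeta_0=0$ and $Z_i=X_{\zeta_i}$. For $i\ge1$, the node $Z_i$ lies in $\Omega=\{\kappa>0\}$.

Let $K=M\operatorname{diag}(\kappa)$, and let $\pi$ be the probability measure with $\pi(x)\propto K_{xx}$. For $U\subseteq V$, $x,y\in U$ and $\theta\ge0$, conditioning on the first jump or tick gives
$$\mathbb E_x\big[e^{-\theta\zeta_1};\ \zeta_1<\tau_U,\ Z_1=y\big]=\big[((L+K+\theta M)_U)^{-1}\big]_{xy}K_{yy}.\tag{2}$$
The subscript $U$ denotes a principal submatrix. It is positive definite because $G$ is connected and $K\ne0$.

By (2), the matrix
$$T_U(x,y)=\mathbb P_x(\zeta_1<\tau_U,\ Z_1=y),\qquad x,y\in\Omega,$$
is self-adjoint on $L^2(\pi)$. Let $\rho_\kappa(U)$ be its spectral radius. Then $\rho_\kappa(V)=1$ and $\rho_\kappa(\emptyset)=0$.

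**Lemma A.1 (Calibration).** *For every $1\le m<n$ there is a clock $\kappa$ such that*
$$q_\kappa(x):=\max_{|S|\le m}\mathbb P_x(\zeta_1<\tau_S)$$
*is at least $\varepsilon$ for all $x\in V$ and equals $\varepsilon$ for all $x\in\Omega$.*

We say that such a clock has *scale* $m$.

**Proof.** For $S\ne V$ the time $\tau_S$ is almost surely finite, and
$$\mathbb P_x(\zeta_1<\tau_S)=1-\mathbb E_x\exp\Big(-\int_0^{\tau_S}\kappa(X_t)\,dt\Big).$$
Hence $q_\kappa(x)$ is continuous in $\kappa\ge0$, with $q_0=0$. Map the box $\prod_x[0,\mathcal L_{xx}]$ to itself by replacing each $\kappa(x)$ with the point of $[0,\mathcal L_{xx}]$ nearest to $\kappa(x)+\varepsilon-q_\kappa(x)$. By Brouwer's theorem there is a fixed point $\kappa$.

If $\kappa(x)=\mathcal L_{xx}$, the set $S=\{x\}$ gives $q_\kappa(x)\ge1/2$, so this coordinate would not be fixed. If $0<\kappa(x)<\mathcal L_{xx}$, then $q_\kappa(x)=\varepsilon$. If $\kappa(x)=0$, then $q_\kappa(x)\ge\varepsilon$. In particular $\kappa\ne0$. ∎

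Given an integer $N\ge1$, choose $r=r(N,\varepsilon)$ with $\mathbb P(\mathrm{Bin}(r,\varepsilon)\ge N)\ge1-\varepsilon$. Put
$$g(m)=2rm\quad(\Delta=2),\qquad g(m)=(2\Delta m)^r\quad(\Delta\ge3).$$

**Lemma A.2 (Confinement).** *For a clock of scale $m$ and any $x\in V$, there is a set $S$ with $|S|\le g(m)$ and $\mathbb P_x(\zeta_N<\tau_S)\ge1-\varepsilon$.*

**Proof.** For each $y$ choose a set $S(y)$ attaining $q_\kappa(y)$. It contains $y$, and we may replace it by its connected component containing $y$. Define
$$S^1=S(x),\qquad S^{i+1}=S^i\cup\bigcup_{y\in\partial S^i}S(y),$$
where $\partial S^i$ consists of the nodes outside $S^i$ with a neighbor in it. These sets are connected. We always have $|\partial S^i|\le\Delta|S^i|$, and $|\partial S^i|\le2$ when $\Delta=2$. Hence $S=S^r$ has size at most $g(m)$.

If $S=V$ we are done. Otherwise put $\sigma_0=0$ and $\sigma_i=\tau_{S^i}$. For $0\le i<r$ we have $S(X_{\sigma_i})\subseteq S^{i+1}$. Given the history up to $\sigma_i$, the interval $(\sigma_i,\sigma_{i+1})$ therefore contains a tick with probability at least $\varepsilon$. So the number of ticks before $\tau_S$ stochastically dominates $\mathrm{Bin}(r,\varepsilon)$. ∎

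Passing to a smaller scale pushes the spectral radius close to 1.

**Lemma A.3 (Refinement).** *Let $\tilde\kappa$ have scale $m$, and let $\kappa$ have a scale of at least $g(m)$. If $\rho_\kappa(U)\ge1/2$, then $\rho_{\tilde\kappa}(U)\ge4^{-1/N}$.*

**Proof.** Run both clocks, independently given the walk, from a node in the support $\Omega$ of $\kappa$. Call an interval $(\zeta_{i-1},\zeta_i)$ *poor* if it contains fewer than $N$ ticks of $\tilde\kappa$.

Let $S$ be the set that Lemma A.2 provides for $\tilde\kappa$ and the node $Z_{i-1}\in\Omega$. From that node, $\kappa$ ticks before the exit from $S$ with probability at most $\varepsilon$, by Lemma A.1. Thus each interval is poor with conditional probability at most $2\varepsilon$, given the past. The probability that at least $\ell$ of the first $2\ell$ intervals are poor is then at most $\binom{2\ell}{\ell}(2\varepsilon)^\ell\le(8\varepsilon)^\ell$.

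For each $\ell$, some $x\in\Omega$ satisfies $\mathbb P_x(\zeta_{2\ell}<\tau_U)=\|T_U^{2\ell}\|_\infty\ge4^{-\ell}$. The Markov property at the first tick of $\tilde\kappa$ now gives
$$\|\tilde T_U^{\,N\ell-1}\|_\infty\ge\mathbb P_x(\tilde\zeta_{N\ell}<\tau_U)\ge4^{-\ell}-(8\varepsilon)^\ell.$$
Since $8\varepsilon<1/4$, the claim follows from the spectral radius formula as $\ell\to\infty$. ∎

A spectral radius close to 1 lets us discard every node from which the ticks are unpredictable.

**Lemma A.4 (Synchronization).** *There are an integer $N_0$ and a number $\delta>0$, depending only on $\varepsilon$, with the following property. For any clock $\kappa$, put*
$$h(x)=\sup_{s>0}\mathbb P_x(\zeta_2<e_s<\zeta_{N_0}),\qquad W=\{x:h(x)>1-\varepsilon\}.$$
*If $\rho_\kappa(U)\ge1-\delta$, then $\rho_\kappa(U\cap W)\ge1/2$.*

**Proof.** Put $\beta=\varepsilon/100$.

*Step 1: a nearly stationary law.* Let $Y_i=\zeta_i-\zeta_{i-1}>0$ and $Z_0\sim\pi$. By (2) with $U=V$, the triples $(Z_0,Y_1,Z_1)$ and $(Z_1,Y_1,Z_0)$ have the same law. By the Markov property, $(Z_i,Y_i)$ extends to a stationary sequence indexed by $\mathbb Z$, invariant under the mirror map $(Z_i,Y_i)\mapsto(Z_{-i},Y_{1-i})$. Given $Z_0$, the halves $(Y_1,Y_2,\dots)$ and $(Y_0,Y_{-1},\dots)$ are independent and identically distributed.

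Let $\psi\ge0$ be a Perron eigenvector of $T_U$ with unit norm in $L^2(\pi)$. Then
$$\mathbb E[\psi(Z_0)\psi(Z_1)]\ge\langle\psi,T_U\psi\rangle_\pi\ge1-\delta.$$
Hence $\mathbb E(\psi(Z_1)-\psi(Z_0))^2\le2\delta$, and Cauchy–Schwarz gives
$$\mathbb E|\psi(Z_1)^2-\psi(Z_0)^2|\le\eta:=2\sqrt{2\delta}.$$
Let $\mathbb Q$ be the probability measure with density $\psi(Z_0)^2$. It has the same conditional laws given $Z_0$, and it is mirror-invariant. Shifting an event by $i$ indices changes its $\mathbb Q$-probability by at most $|i|\eta$.

*Step 2: a short past rarely outlasts a long future.* Write $Y[i,j]=Y_i+\dots+Y_j$ and $\zeta_a^-=Y[1-a,0]$. We claim that, for all integers $a,b\ge1$,
$$\mathbb Q(\zeta_a^-\ge\beta\zeta_b)\le a\eta+\sqrt{\frac{4a}{\beta b}+b\eta}.\tag{3}$$

Shifting the event on the left by $a$ gives $F=\{Y[1,a]\ge\beta\,Y[a+1,a+b]\}$. Let $E$ be the intersection of $F$ with its mirror image. By conditional independence and Jensen's inequality, $\mathbb Q(E)\ge\mathbb Q(F)^2$. On $E$ we have
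$$Y[1-a,a]\ge\tfrac\beta2\,Y[1-a-b,a+b].$$
So, for $1\le i\le b$, the shift $E_i$ of $E$ by $i$ implies
$$Y[i+1-a,i+a]\ge\tfrac\beta2\,Y[1-a,a+b].$$
The $b$ index windows on the left lie in $[1-a,a+b]$ and cover each index at most $2a$ times. Therefore at most $4a/\beta$ of the events $E_i$ occur together. Averaging over $i$ gives $\mathbb Q(E)\le4a/(\beta b)+b\eta$, which proves (3).

*Step 3: the past supplies a rate.* Choose $b$ large, then $N_0$ large, and then $\delta\le1/4$ small, all in terms of $\beta$ alone. By (3) and its mirror image, we can ensure that
$$\mathbb Q(\zeta_2\ge\beta\zeta_b^-)\le\beta,\qquad\mathbb Q(\zeta_b^-\ge\beta\zeta_{N_0})\le\beta.$$
An independent standard exponential variable $\xi$ lies in $[\beta,1/\beta]$ with probability at least $1-2\beta$. Consequently
$$\mathbb Q(\zeta_2<\xi\zeta_b^-<\zeta_{N_0})\ge1-4\beta.$$
Given $Z_0$ and the backward half, $\xi\zeta_b^-$ is an exponential time independent of the forward half. It follows that
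$$\sum_x\pi(x)\psi(x)^2(1-h(x))\le4\beta.\tag{4}$$

*Step 4: removing the complement of $W$.* Fix $x$ and $s$, and suppose that $\tau_W<\zeta_1$. If $e_s\le\tau_W$, the event $\{\zeta_2<e_s<\zeta_{N_0}\}$ fails. Otherwise the walk, the clock and $e_s$ all restart at $X_{\tau_W}\notin W$, and the event fails with conditional probability at least $\varepsilon$. As $s$ was arbitrary,
$$\varepsilon\,\mathbb P_x(\tau_W<\zeta_1)\le1-h(x).$$
With (4), this gives $\mathbb E_\pi[\psi(Z_0)^2;\tau_W<\zeta_1]\le4\beta/\varepsilon=1/25$. By self-adjointness and Cauchy–Schwarz,
$$\begin{aligned}\rho_\kappa(U\cap W)&\ge\langle\psi,T_{U\cap W}\psi\rangle_\pi\\&\ge1-\delta-\mathbb E_\pi[\psi(Z_0)\psi(Z_1);\tau_W<\zeta_1]\\&\ge1-\tfrac14-\tfrac15>\tfrac12.\qquad∎\end{aligned}$$

**Proof of Theorem 4.2.**

*The scales.* Choose $N\ge N_0$ with $4^{-1/N}\ge1-\delta$, and use it to define $g$. Set
$$m_1=1,\qquad m_{j+1}=\lceil2\Delta/\varepsilon\rceil\,g(m_j).$$
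Let $k\ge1$ be the last index with $m_k<n$. For a constant $C$ depending only on $\varepsilon$, we have $m_{j+1}\le Cm_j$ when $\Delta=2$, and $m_{j+1}\le(\Delta m_j)^C$ when $\Delta\ge3$. Since $n\le m_{k+1}$, these give $n\le C^k$ and $\log_\Delta n\le(C+1)^k$ respectively. In both cases $k\ge c_\varepsilon\phi(n,\Delta)$.

*The node.* Let $\kappa_j$ be a clock of scale $m_j$, and let $W_j$ be its set from Lemma A.4. Put $U_{k+1}=V$ and $U_j=U_{j+1}\cap W_j$. We start from $\rho_{\kappa_k}(U_{k+1})=1$. Lemmas A.4 and A.3 give, in turn,
$$\rho_{\kappa_j}(U_{j+1})\ge1-\delta\ \Longrightarrow\ \rho_{\kappa_j}(U_j)\ge\tfrac12\ \Longrightarrow\ \rho_{\kappa_{j-1}}(U_j)\ge1-\delta,$$
where the second implication is for $j\ge2$. Hence $\rho_{\kappa_1}(U_1)\ge1/2$, so there is a node $x\in U_1=\bigcap_jW_j$.

*The rates and sets.* For each $j$, use the ticks of $\kappa_j$. Since $x\in W_j$, there is $s_j$ with $\mathbb P_x(\zeta_2<e_{s_j}<\zeta_{N_0})\ge1-\varepsilon$. Let $S_j$ be the set from Lemma A.2 for $x$ and $\kappa_j$, and define
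$$I_j=\bigcup_{i<j}S_i,\qquad A_j=S_j\setminus I_j,\qquad J_j=\{y:R_{s_j}(y,I_j)>\varepsilon\}.$$
The sets $A_j$ are disjoint. We have $I_1=\emptyset$, and $|I_j|\le2g(m_{j-1})\le\varepsilon m_j/\Delta$ for $j\ge2$. Since $MR_s$ is symmetric,
$$\varepsilon|J_j|\le\sum_yM_{yy}R_{s_j}(y,I_j)=\sum_{z\in I_j}M_{zz}\le\Delta|I_j|.$$
Thus $|J_j|\le m_j$.

Write $e=e_{s_j}$. Under $\mathbb P_x$, each of the following has probability at most $\varepsilon$:

1. $\zeta_2<e<\zeta_{N_0}$ fails. This is the choice of $s_j$.
2. $\zeta_N<\tau_{S_j}$ fails. This is the choice of $S_j$.
3. $\zeta_2<\tau_{J_j}$. Apply Lemma A.1 at the node $Z_1\in\Omega$, using $|J_j|\le m_j$.
4. $\tau_{J_j}<e$ and $X_e\in I_j$. Restart the walk and $e$ at time $\tau_{J_j}$, and use the definition of $J_j$.

If none of these occurs, then $\tau_{J_j}<e<\tau_{S_j}$ and $X_e\notin I_j$, so $X_e\in A_j$. Therefore $R_{s_j}(x,A_j)\ge1-4\varepsilon$. ∎

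**Proof of Corollary 4.3 and of the lower bound in Theorem 4.1.** Take $\ell$ of the rates, relabeled together with their sets so that $s_1\ge\dots\ge s_\ell$. Put
$$f(\lambda)=\sum_{j=1}^\ell(-1)^{j-1}\frac{s_j}{s_j+\lambda}.$$
For $\lambda\ge0$ the fractions lie in $[0,1]$ and are nonincreasing in $j$, so $0\le f\le1$. Since $\ell$ is odd, $f(0)=1$. We have $f(\mathcal L)=\sum_j(-1)^{j-1}R_{s_j}$. Because the $A_j$ are disjoint, row $x$ of this matrix has absolute sum at least
$$\sum_{j=1}^\ell\big(R_{s_j}(x,A_j)-R_{s_j}(x,V\setminus A_j)\big)\ge(1-8\varepsilon)\ell.$$
For Theorem 4.1, take $M=I$, $\varepsilon=1/100$ and the largest odd $\ell\le k$, which is at least $k/2$. ∎

### A.3 The Connector and the Gluing Lemma

**Proof of Lemma 5.1.** Write $b=2^d$. Split the nodes into blocks $B_0,\dots,B_d$ of sizes $b_0=1$ and $b_j=2^{j-1}$ for $j\ge1$. Put $v_j=\mathbf 1_{B_j}/\sqrt{b_j}$.

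Consider the linear map that sends $v_j$ to $v_{j-1}$ for $j\ge1$ and fixes every vector with zero sum on each block. It is an isometry from $v_0^\perp$ onto $v_d^\perp$. The coordinate vectors outside $B_0$ form an orthonormal basis of $v_0^\perp$. Their images
$$y_k=\mathbf 1_{\{k\}}+\frac{v_{j-1}-v_j}{\sqrt{b_j}}\qquad(k\in B_j,\ j\ge1)$$
thus form an orthonormal basis of $v_d^\perp$. Since consecutive block sizes have ratio 1 or 2,
$$\|y_k\|_1\le3,\qquad\sum_k|y_k(x)|\le2+\sqrt2<4.$$

Let $a=v_d-\mathbf 1/\sqrt b$. Direct calculation gives
$$\|a\|_2^2=2-\sqrt2,\qquad\|a\|_\infty=1/\sqrt b,\qquad\|a\|_1=\sqrt{b/2}.$$
The reflection $O=I-2aa^T/\|a\|_2^2$ sends $v_d$ to $\mathbf 1/\sqrt b$. Its absolute row and column sums are at most $2+\sqrt2<4$. Hence the vectors $u_k=Oy_k$ form an orthonormal basis of $\mathbf 1^\perp$ with
$$\|u_k\|_1\le12,\qquad\sum_k|u_k(x)|\le16.$$

Choose distinct numbers $\lambda_k$ close to 1. The symmetric matrix $\sum_k\lambda_ku_ku_k^T$ has zero row sums. It is close to $I-\mathbf 1\mathbf 1^T/b$, so its off-diagonal entries are negative. It is therefore the Laplacian of a weighted complete graph with simple spectrum and $\gamma\le12\cdot16=192$. ∎

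**Proof of Lemma 5.2.** This is a standard first-order perturbation argument. Rescale the $G_i$ so that their nonzero spectra are pairwise disjoint, which does not change any $\gamma_x(G_i)$. Let $L_0$ be the direct sum of their Laplacians. Its kernel is the range of $\Pi$. Put $L_t=L_0+tL'$ and let $t\downarrow0$.

The nonzero eigenvalues of $L_0$ are simple. The corresponding eigenvalues and eigenprojections of $L_t$ therefore converge to those of $L_0$. Their contribution to $\gamma_x$ tends to $\gamma_x(G_i)$ for $x\in V_i$.

By Weyl's inequality, the other $b$ eigenvalues lie in $[0,t\|L'\|_2]$. If $t\theta_t$ is one of them, with unit eigenvector $u_t$, then
$$L_0u_t=t(\theta_tI-L')u_t\to0,\qquad\Pi L'u_t=\theta_t\Pi u_t.$$
Choose these $b$ eigenvectors orthonormal. Every sequence $t\downarrow0$ has a subsequence along which all $b$ pairs $(\theta_t,u_t)$ converge. The limits form an orthonormal eigenbasis of $\Pi L'\Pi$ on the range of $\Pi$. By simplicity, the limiting eigenvalues are distinct, and the limiting vectors are the $z_k$ up to order and sign.

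Hence $L_t$ has simple spectrum for all small $t>0$, and in particular its graph is connected. Its value of $\gamma_x$ tends to $\gamma_x(G_i)+\sum_{k\ge2}|z_k(x)|\,\|z_k\|_1$. Taking $t$ small enough proves the lemma. ∎
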